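\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{How Far Can the Adaptive Stepsize Range Be Suppressed? A Sharp Trade-off for Momentum on Smooth Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimizers such as AdaBound and Aida narrow the range of their elementwise stepsizes in order to approach SGD with momentum. We determine what the remaining range is worth on smooth strongly convex functions of condition number $Q$ and unrestricted dimension. We consider methods with a fixed momentum parameter, a common stepsize that varies by at most a constant factor, and adaptive stepsizes in $[1,1+\delta]$, where $\delta\le1$. Firstly, we show that if the common stepsize is prescribed and exceeds an explicit threshold, then a single objective defeats every sequence of adaptive stepsizes up to any given horizon. This includes random sequences and sequences chosen with full knowledge of the objective. Secondly, we give a memoryless stepsize rule that attains Nesterov's $\sqrt Q$ dependence for every fixed $\delta>0$, however small, and that tolerates unbiased gradient noise of bounded variance. Thirdly, we show that the two results match. For large $Q$ and small $\varepsilon$, the optimal number of exact-gradient iterations after which the relative error stays below $\varepsilon$ is
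\[
\Theta\big(\min\{Q,\sqrt Q/\delta\}\log(1/\varepsilon)\big).
\]
The range thus interpolates between gradient descent and full acceleration, and it starts to pay off at $\delta\asymp Q^{-1/2}$.
\end{abstract}

\section{Introduction}

SGD with momentum \cite{Polyak,Sutskever} and Adam \cite{Adam} are the standard tools for training deep neural networks (DNNs). For an objective $f:\mathbb{R}^d\to\mathbb{R}$, both are instances of the iteration
\begin{equation}
\bs m_t=\beta\bs m_{t-1}+\bs g_t,\qquad
\bth_t=\bth_{t-1}-\eta_t\,\bs a_t\odot\bs m_t ,
\label{eq:update}
\end{equation}
where $\bs m_0=\bs0$, $\bs g_t=\nabla f(\bth_{t-1})$, and $\odot$ is the elementwise product. The scalar $\eta_t$ is the \emph{common stepsize}, and the entries of $\bs a_t$ are the \emph{adaptive stepsizes}. Taking $\bs a_t=\bs1$ gives SGD with momentum, which is called the heavy-ball method when gradients are exact. Adam and AdaBelief \cite{AdaBelief} compute $\bs a_t$ from a second momentum.

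Several optimizers are designed to keep the adaptive stepsizes close together. AdaBound \cite{AdaBound} clips them to a shrinking interval, and RAdam \cite{RAdam} controls their variance. Zhang, Niwa and Kleijn \cite{Aida} make the range itself the design target. Their optimizer Aida compresses it by layerwise vector projections, which improves validation performance in their experiments. Yet SGD with momentum, which has no range at all, performs poorly on several of their tasks. Their convergence analysis does not involve the range, and so it leaves a basic question open: \emph{how much range is needed to outperform SGD with momentum, and how large a gain can a given range provide?}

The usual account of adaptivity is preconditioning \cite{Das}, and it suggests that the gain is small. Stepsizes in $[1,1+\delta]$ change a condition number by a factor of at most $1+\delta$. We show that the true gain is unbounded for every $\delta>0$, and we find its exact order. We work with the class $\F$ of $L$-smooth, $\mu$-strongly convex functions in all finite dimensions, and write
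\[
Q=\frac L\mu,\qquad \gamma=1-\beta,\qquad
\err_t=\frac{f(\bth_t)-f^*}{f(\bth_0)-f^*}.
\]

\begin{definition}\label{def:class}
Let $\delta\in[0,1]$ and $\kappa\ge1$. A \emph{$(\delta,\kappa)$-optimizer} is an iteration \eqref{eq:update} with parameters $\beta\in[0,1)$ and $\eta>0$ such that
\[
\eta_t\in[\eta,\kappa\eta],\qquad \bs a_t\in[1,1+\delta]^d\qquad\text{for all }t,
\]
and which is of one of two types.
\begin{itemize}
\item \emph{Scheduled:} the sequence $(\eta_t)$ is fixed in advance, while $\bs a_t$ is arbitrary. It may be random and may depend on $f$.
\item \emph{Feedback:} $\eta_t$ and $\bs a_t$ are deterministic functions of $(\bth_s,f(\bth_s),\nabla f(\bth_s))_{s<t}$.
\end{itemize}
The parameters $\beta,\eta$ and the schedule may depend on $\mu,L,\delta,\kappa,\varepsilon$, but not on $d$, $f$ or $\bth_0$. The \emph{complexity} of the optimizer is the least $T$ such that $\E[\err_t]\le\varepsilon$ for all $t\ge T$, all $f\in\F$ and all nonoptimal $\bth_0$.
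\end{definition}

The case $(\delta,\kappa)=(0,1)$ is well understood. On $\F$, gradient descent needs order $Q\log(1/\varepsilon)$ iterations, whereas Nesterov's method needs order $\sqrt Q\log(1/\varepsilon)$, which is optimal \cite{NY,Nesterov}. Following a counterexample of Lessard, Recht and Packard \cite{Lessard}, Goujaud, Taylor and Dieuleveut \cite{Goujaud} proved that no tuning of the heavy-ball method improves on the order $Q$. They construct cycles, and they show that these survive sufficiently small perturbations of the parameters. Later work covers dimension one \cite{Fotopoulos}, shows that convergence from every initial state requires $\eta L<12\gamma$ when $Q\ge24$ \cite{Liu}, and finds the optimal rate constant \cite{Hernanz}. Ma and Zhang \cite{MaZhang} give a lower bound for predetermined scalar schedules on smooth convex functions.

Accelerated adaptive methods are also known \cite{Ene,Kovalev,Yu}, but they change the structure of the iteration. Closer to \eqref{eq:update} are the cautious optimizers of Liang \emph{et al.} \cite{Cautious}, which set a stepsize to zero when momentum and gradient disagree in sign. They show that this dissipates additional energy in continuous time. To our knowledge, the dependence of the complexity on the range was not known, nor was it known that a narrow range permits acceleration.

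We establish three results. Firstly, the range limits the usable common stepsize. If $\eta L\ge C\kappa^9(\gamma+\delta^2+1/Q)$, then no $(\delta,\kappa)$-optimizer with parameters $\beta,\eta$ converges uniformly on $\F$ (Theorem~\ref{thm:hard}). In place of a cycle, we construct a wave of momentum that keeps moving into fresh coordinates. The adaptive stepsizes act on each coordinate for too short a time to disturb it.

Secondly, a common stepsize of order $\delta^2/L$ is usable for every $\beta$ sufficiently close to one. The rule that achieves this sets each stepsize from the clipped ratio of gradient to momentum. It has complexity $O(\sqrt Q\,\delta^{-1}\log(1/\varepsilon))$, and its analysis covers stochastic gradients (Theorem~\ref{thm:upper}).

Thirdly, we combine the two results (Theorem~\ref{thm:main}). For fixed $\kappa$, large $Q$ and small $\varepsilon$, the best complexity of a $(\delta,\kappa)$-optimizer has the exact order
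\[
\min\{Q,\sqrt Q/\delta\}\,\log(1/\varepsilon).
\]
The best possible speed-up over the heavy-ball method is therefore of order $1+\delta\sqrt Q$. All these statements concern worst-case optimization error. We make no claim about generalization.

\noindent\textbf{Notations}: Vectors are bold, $\bs x[k]$ is the $k$th entry of $\bs x$, and $\|\cdot\|$ is the Euclidean norm. We write $x_+=\max\{x,0\}$ and $\clip(x,b)=\max\{-b,\min\{x,b\}\}$. Clipping and $|\cdot|$ act elementwise on vectors. The symbol $\avg_{u\in J}$ denotes the mean over an interval $J$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Impact of a narrow range on the usable common stepsize}
\label{sec:lower}

This section shows that adaptive stepsizes of narrow range cannot stabilize a common stepsize that is too large.

\begin{theorem}\label{thm:hard}
There are absolute constants $c_0,c>0$ with the following property. Let $\beta\in[0,1)$, $\delta\in[0,1]$, $\kappa\ge1$ and $\xi=c_0/\kappa$, and suppose that
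\begin{equation}
\eta L\ge\min\big\{4,\ \xi^{-9}(\gamma+\delta^2+1/Q)\big\}.
\label{eq:threshold}
\end{equation}
Then there is a number $t_*$ such that the following hold for every horizon $T$.
\begin{enumerate}
\item For every schedule $\eta_1,\dots,\eta_T\in[\eta,\kappa\eta]$, there are $f\in\F$ and $\bth_0$, in dimension $d\le T+5$, such that \emph{every} choice of $\bs a_1,\dots,\bs a_T\in[1,1+\delta]^d$ gives
\begin{equation}
\err_t\ge c\kappa^{-3}\quad(0\le t\le T),\qquad\quad
\err_t\ge1\quad(t_*\le t\le T).
\label{eq:fail}
\end{equation}
\item For every feedback optimizer with these parameters, there are $f\in\F$ and $\bth_0$ on which its run satisfies \eqref{eq:fail}.
\end{enumerate}
\end{theorem}

A quadratic handles the case $\eta L\ge4$, as shown in Section~\ref{sec:proofhard}. Until then, assume $\eta L<4$ and put
\[
\tau=\xi\sqrt{\eta L},\qquad \zeta=\xi\tau/16,\qquad \nu=\sqrt{2\kappa\eta\mu}.
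\]
Condition \eqref{eq:threshold} now reads $\gamma+\delta^2+1/Q\le\xi^7\tau^2$. In particular, $\nu^2=2\kappa\eta L/Q\le2\kappa\xi^5\tau^4$. For $c_0\le1/512$ we obtain
\begin{equation}
\tau\le\tfrac1{144},\qquad Q\ge2,\qquad \gamma\le\xi\tau^2,\qquad
\delta\le\xi^2\tau,\qquad \nu\le\xi\zeta\tau .
\label{eq:params}
\end{equation}
We take $c_0$ sufficiently small throughout. The constants $c,C$ in Lemmas~\ref{lem:margin} and~\ref{lem:dev} and their proofs do not depend on it.

The plan is to prescribe a reference run whose momentum spends about $1/\tau$ iterations in each coordinate. During that time, the adaptive stepsizes can displace the coordinate by only about $\delta/\tau$ steps, which is a small fraction of one step. We build an objective whose nonquadratic part has the same gradient at all points displaced in this way.

\subsection{A curve on the unit sphere}

Let $\psi(z)=\sqrt{8/9}\,\sin^2z$ for $z\in[0,\pi]$, and $\psi(z)=0$ otherwise. For $w\ge0$ and $k=1,2,\dots$, define
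\[
\bs n(w)[k]=\psi\Big(\frac{\sqrt3}{2}w-\frac{(k-3)\pi}{3}\Big),\qquad
\chi_k=\frac{2\pi k}{3\sqrt3},
\]
and
\[
\omega(w)=(1-w)_+,\qquad
\bs G(w)=\omega(w)\,\bs n(w)+\big(1-\omega(w)^2\big)\,\bs n'(w).
\]
The curve $\bs n$ will give the direction of the momentum, and $\bs G$ will give the gradient.

\begin{lemma}\label{lem:curve}
For all $v,w\ge0$:
\begin{enumerate}
\item $\bs n(w)$ is a unit vector with nonnegative entries. The $k$th entries of $\bs n(w)$ and $\bs G(w)$ vanish unless $w<\chi_k<w+4$.
\item $\bs G$ is $6$-Lipschitz, $\sqrt3/2\le\|\bs G(w)\|\le1$, and $\ip{\bs G(w)}{\bs n(w)}=\omega(w)$.
\item $\sign(w-v)\ip{\bs G(v)-\bs G(w)}{\bs n(w)}\ge\big(|w-v|-3|w-v|^2\big)_+$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:curve}. Since the optimizer starts with zero momentum, we traverse the curve from rest. For $u\ge0$, let
\[
r(u)=\sin(\min\{u,\pi/2\}),\qquad w(u)=\int_0^u r(v)\,dv,\qquad
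\bs M(u)=r(u)\,\bs n(w(u)).
\]
We have $r'=\omega(w)$ and $r^2=1-\omega(w)^2$, so $\bs M'(u)=\bs G(w(u))$. Write $r_t,w_t,\bs M_t$ for the values at $u=t\tau$, and put $\bs n_t=\bs n(w_t)$ and $J_t=[(t-1)\tau,t\tau]$.

We will use the following elementary facts. The function $r$ is nondecreasing and concave, so $r_{t+1}\le2r_t$ for $t\ge1$. We have $u-1\le w(u)\le u$. If $w_t\ge1$ then $r_t=1$, and at most $2/\tau$ indices $t\ge1$ have $w_t<1$. For distinct $i,j\ge1$, set
\[
I_{ij}=\{\min(i,j),\dots,\max(i,j)-1\},\qquad
\ell_{ij}=\sum_{s\in I_{ij}}\tau r_s,\qquad
\hat\ell_{ij}=\min\{1,\ell_{ij}\}.
\]
The facts above give
\begin{equation}
\tau r_i\le2\hat\ell_{ij},\qquad \tau|i-j|\le\ell_{ij}+2 .
\label{eq:ell}
\end{equation}

\subsection{The objective}

Fix $T$ and the schedule. Times $i,j,t$ range over $1,\dots,T+1$. Only the first $d=T+5$ coordinates are needed. Let $\Lambda$ be the diagonal matrix with entries $\Lambda_k=e^{\zeta\chi_k}$. It makes the wave grow slowly as it travels. Define
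\begin{equation}
\bs p_t=\frac{\bs M_t-\beta\bs M_{t-1}}{\tau}
=\avg_{u\in J_t}\bs G(w(u))+\frac\gamma\tau\bs M_{t-1},\qquad
\bs q_t=\tau\Lambda\bs p_t .
\label{eq:p}
\end{equation}
By Lemma~\ref{lem:curve} and \eqref{eq:params}, $1/2\le\|\bs p_t\|\le2$, and $\bs p_t$ has at most five nonzero entries. The gradients $\bs q_t$ generate the momenta $\Lambda\bs M_t$. The reference points are therefore
\[
\bar{\bs x}_1=\bs0,\qquad \bar{\bs x}_{t+1}=\bar{\bs x}_t-\eta_t\Lambda\bs M_t .
\]

We next assign function values to these points. By Lemma~\ref{lem:curve}(1),
\[
\Lambda^2\bs n_s=e^{2\zeta w_s}(\bs n_s+\bs e_s),\qquad
\|\bs e_s\|\le e^{8\zeta}-1\le\xi\tau,
\]
where $\bs e_s$ vanishes wherever $\bs n_s$ does. Put
\[
D_s=\eta_se^{2\zeta w_s},\qquad
b_s=\mathbf 1_{\{w_s<1\}}\ip{\bs G(w_s)}{\bs n_s+\bs e_s},\qquad
\Gamma_t=e^{2\zeta\max\{w_{t-1},1\}},
\]
and define the affine functions
\begin{equation}
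A_t(\bs x)=\xi\eta\Gamma_t-\sum_{s=1}^{t-1}\tau r_sD_sb_s+\ip{\bs q_t}{\bs x-\bar{\bs x}_t}.
\label{eq:A}
\end{equation}
Note that $A_t$ depends on the schedule only through $\eta_1,\dots,\eta_{t-1}$. The objective is
\begin{equation}
f(\bs x)=\frac\mu2\|\bs x\|^2+
\min_{\bs y}\Big\{\max_j\Big(A_j(\bs y)+\frac{\|\bs q_j\|^2}{L}\Big)+\frac L4\|\bs x-\bs y\|^2\Big\}.
\label{eq:f}
\end{equation}
The second term is the Moreau envelope of a convex function, so it is convex and $L/2$-smooth. Since $Q\ge2$, we have $f\in\F$.

Suppose that a point $\bs x$ satisfies
\begin{equation}
A_i(\bs x)-A_j(\bs x)\ge\|\bs q_i-\bs q_j\|^2/L\qquad\text{for all }j\neq i.
\label{eq:cell}
\end{equation}
Then the index $i$ attains the maximum in \eqref{eq:f} at $\bs y=\bs x-2\bs q_i/L$. This $\bs y$ satisfies the optimality condition for the minimum, and hence
\begin{equation}
f(\bs x)=A_i(\bs x)+\frac\mu2\|\bs x\|^2,\qquad
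\nabla f(\bs x)=\bs q_i+\mu\bs x .
\label{eq:oracle}
\end{equation}
Smoothed maxima of affine functions are a standard source of hard instances \cite{Guzman}, and \eqref{eq:cell} is a form of the interpolation inequality of \cite{Taylor}. We will show that the $i$th query point of every admissible run satisfies \eqref{eq:cell}.

\subsection{The margin of the reference run}

\begin{lemma}\label{lem:margin}
For $i\ne j$,
\[
\|\bs p_i-\bs p_j\|\le C\hat\ell_{ij},\qquad
A_i(\bar{\bs x}_i)-A_j(\bar{\bs x}_i)\ge\xi\eta\,\Gamma_{\max(i,j)}\,\hat\ell_{ij}^{\,2}.
\]
\end{lemma}

\begin{proof}
For the first bound, let $i<j$. If $u\in J_i$ and $u'\in J_j$, then $0\le w(u')-w(u)\le\ell_{ij}+\tau r_j\le3\ell_{ij}$. Thus \eqref{eq:p} gives $\|\bs p_i-\bs p_j\|\le18\ell_{ij}+2\xi\tau r_{j-1}\le20\ell_{ij}$. Also $\|\bs p_i-\bs p_j\|\le4$.

For the second bound, fix $j$. For $s\ge1$, define
\[
(S_s,\lambda_s)=
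\begin{cases}
\big(+1,\ \sum_{k=j}^{s}\tau r_k\big), & s\ge j,\\[2pt]
\big(-1,\ \sum_{k=s}^{j-1}\tau r_k\big), & s<j,
\end{cases}
\qquad
y_s=S_s\big(\ip{\bs p_j}{\bs n_s+\bs e_s}-b_s\big).
\]
Since $\ip{\bs q_j}{\bar{\bs x}_s-\bar{\bs x}_{s+1}}=\tau r_sD_s\ip{\bs p_j}{\bs n_s+\bs e_s}$, telescoping gives
\begin{equation}
A_i(\bar{\bs x}_i)-A_j(\bar{\bs x}_i)=\xi\eta(\Gamma_i-\Gamma_j)+B,\qquad
B=\sum_{s\in I_{ij}}\tau r_sD_sy_s .
\label{eq:B}
\end{equation}

\emph{Step 1: one term of $B$.} For $u\in J_j$ we have $S_s(w_s-w(u))\ge0$, and
\begin{equation}
|w_s-w(u)|\le2\lambda_s,\qquad
\avg_{u\in J_j}|w_s-w(u)|\ge\lambda_s/3 .
\label{eq:dist}
\end{equation}
The upper bound follows from monotonicity of $r$ and $r_{k+1}\le2r_k$. For $s<j$, monotonicity shows that the mean is at least $\lambda_s/2$. For $s\ge j$, concavity gives $r(u)\ge r_k(u/\tau-k+1)$ on $J_k$. Hence $J_j$ contributes at least $\tau r_j/3$ to the mean, and each $J_k$ with $j<k\le s$ contributes at least $\tau r_k/2$.

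By \eqref{eq:p}, and because $\ip{\bs G(w_s)}{\bs n_s}=0$ when $w_s\ge1$,
\begin{align*}
S_sy_s={}&\avg_{u\in J_j}\ip{\bs G(w(u))-\bs G(w_s)}{\bs n_s}
+\avg_{u\in J_j}\ip{\bs G(w(u))-\bs G(w_s)}{\bs e_s}\\
&+\frac\gamma\tau\ip{\bs M_{j-1}}{\bs n_s+\bs e_s}
+\mathbf 1_{\{w_s\ge1\}}\ip{\bs G(w_s)}{\bs e_s}.
\end{align*}
In absolute value, the last three terms are at most $12\xi\lambda_s$, $2\xi\tau r_{j-1}\le2\xi\lambda_s$, and $\xi\tau r_s\le\xi\lambda_s$, respectively. Applying Lemma~\ref{lem:curve}(3) and \eqref{eq:dist} to the first term yields
\begin{equation}
y_s\ge\big(\lambda_s/3-12\lambda_s^2\big)_+-15\xi\lambda_s .
\label{eq:near}
\end{equation}

If $\lambda_s>15$, then $|w_s-w(u)|\ge\lambda_s/3-\tau>4$ on $J_j$. The supports of $\bs p_j$ and $\bs n_s+\bs e_s$ are then disjoint, so $y_s=-S_sb_s$. This is zero if $w_s\ge1$. If $w_s<1$, then necessarily $s<j$, and $y_s=b_s\ge\omega(w_s)-\xi\tau$. Therefore
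\begin{equation}
y_s\ge-\xi\,\mathbf 1_{\{w_s<1\}}\qquad\text{if }\lambda_s>15 .
\label{eq:far}
\end{equation}

\emph{Step 2: the sum.} Order $I_{ij}$ by moving away from $j$. The numbers $\lambda_s$ are then the partial sums of the weights $\tau r_s$, and the last one is $\ell_{ij}$. By \eqref{eq:dist}, $c\eta\Gamma_j\le D_s\le C\kappa\eta\Gamma_j$ when $\lambda_s\le15$. The upper bound also holds when $w_s<1$.

For $\lambda_s\le1/72$, inequality \eqref{eq:near} gives $y_s\ge\lambda_s/12$. The largest such partial sum, say $\lambda$, is at least $\min\{\ell_{ij},1/144\}$. Over these indices, $\sum\tau r_s\lambda_s\ge\lambda^2/2$. They therefore contribute at least $c\eta\Gamma_j\hat\ell_{ij}^{\,2}$ to $B$.

Other indices occur only if $\ell_{ij}>1/72$. Those with $\lambda_s\le15$ have total weight at most $15$, and those with $w_s<1$ have total weight at most $2$. By \eqref{eq:near} and \eqref{eq:far}, the other indices contribute at least $-C\kappa\xi\eta\Gamma_j$. As $\kappa\xi=c_0$ is small, we conclude that
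\[
B\ge c\eta\Gamma_j\hat\ell_{ij}^{\,2}\ge2\xi\eta\Gamma_j\hat\ell_{ij}^{\,2}.
\]

\emph{Step 3: the growth term.} If $i>j$, then $\Gamma_i\ge\Gamma_j$, and the claim follows from \eqref{eq:B} and $\hat\ell_{ij}\le1$. If $i<j$, it suffices to show that $1-\Gamma_i/\Gamma_j\le\hat\ell_{ij}^{\,2}$. The left side is at most one, and it vanishes unless $w_{j-1}>1$. In that case $\ell_{ij}\ge\tau\ge2\zeta$, so
\[
1-\Gamma_i/\Gamma_j\le2\zeta(w_{j-1}-w_{i-1})\le2\zeta\ell_{ij}\le\ell_{ij}^2 .\qedhere
\]
\end{proof}

\subsection{The effect of the adaptive stepsizes}

Take any $\bs a_1,\dots,\bs a_T\in[1,1+\delta]^d$. Starting from $\bs x_1=\bs m_0=\bs0$, define
\begin{equation}
\bs m_t=\beta\bs m_{t-1}+\bs q_t+\mu\bs x_t,\qquad
\bs x_{t+1}=\bs x_t-\eta_t\bs a_t\odot\bs m_t,\qquad
\bs z_t=\bs x_t-\bar{\bs x}_t .
\label{eq:run}
\end{equation}

\begin{lemma}\label{lem:dev}
For $i\ne j$,
\[
|\ip{\bs q_i-\bs q_j}{\bs z_i}|\le C\kappa\xi^2\eta\Gamma_i\hat\ell_{ij}^{\,2},\qquad
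|\ip{\bs q_i}{\bs z_i}|\le C\kappa\xi^2\eta\Gamma_i,\qquad
\|\bs q_i+\mu\bs x_i\|\ge\tau/4 .
\]
\end{lemma}

\begin{proof}
Fix a coordinate $k$, and let $t_k$ be the first time at which $\bs M_t[k]>0$. For $t\le t_k$ we have $\bs x_t[k]=\bar{\bs x}_t[k]=0$, so we may assume $n=i-t_k>0$. By Lemma~\ref{lem:curve}(1), $\bs M_t[k]>0$ implies $\chi_k-4<t\tau<\chi_k+1$. Hence
\begin{equation}
X:=|\bar{\bs x}_i[k]|\le6\kappa\eta r_i\Lambda_k/\tau,\qquad
\Lambda_k^2\le e^{2\zeta(t_k\tau+4)}\le C\Gamma_ie^{-2\zeta\tau n}.
\label{eq:X}
\end{equation}

We have $\bs m_t=\Lambda\bs M_t+\mu\sum_{s\le t}\beta^{t-s}\bs x_s$, and the entries of $\bs M_t$ are nonnegative. Thus, for $t\le i$, we have $|\bar{\bs x}_t[k]|\le X$ and
\[
|\bs z_t[k]|\le\delta X+\nu^2\sum_{s<t}(t-s)\,|\bs x_s[k]| .
\]
The second difference of $s\mapsto\cosh(\nu s)$ is at least $\nu^2\cosh(\nu s)$. Summing twice gives
\begin{equation}
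\nu^2\sum_{s=1}^{n'-1}(n'-s)\cosh(\nu s)\le\cosh(\nu n')-1\qquad(n'\ge1).
\label{eq:cosh}
\end{equation}
By induction, $|\bs x_{t_k+s}[k]|\le2X\cosh(\nu s)$ for $s\le n$, and therefore
\[
|\bs z_i[k]|\le X\big(\delta+2(\cosh(\nu n)-1)\big)\le X\big(\delta+\nu^2n^2e^{\nu n}\big).
\]
Combine this with \eqref{eq:X}, with \eqref{eq:params}, and with $y^2e^{-y}\le\min\{1,y\}$ for $y=\zeta\tau n$. The result is
\begin{equation}
\tau\Lambda_k|\bs z_i[k]|\le C\kappa\xi^2\eta\Gamma_i\;r_i\big(\tau+\min\{1,\zeta\tau n\}\big).
\label{eq:z}
\end{equation}
Since $\bs q_i=\tau\Lambda\bs p_i$ and $\bs p_i$ has at most five nonzero entries, the second claim follows.

Now let $k$ lie in the support of $\bs p_i$ or $\bs p_j$. Then $\chi_k>\min(i,j)\tau-2$, so $t_k\tau>\min(i,j)\tau-6$. By \eqref{eq:ell}, $\tau n\le\ell_{ij}+8$. Using $\zeta\le\tau$ and \eqref{eq:ell} again,
\[
r_i\big(\tau+\min\{1,\zeta\tau n\}\big)\le\tau r_i+\min\{1,\tau r_i(\ell_{ij}+8)\}\le C\hat\ell_{ij}.
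\]
There are at most ten such coordinates. The first claim follows from \eqref{eq:z} and $\|\bs p_i-\bs p_j\|\le C\hat\ell_{ij}$.

Finally, if $k$ lies in the support of $\bs p_i$, then $\tau n\le6$ and so $\nu n\le1$. Hence $\mu|\bs x_i[k]|/\Lambda_k\le4\mu X/\Lambda_k\le12\nu^2/\tau\le\tau/20$. On this support, the vector $\Lambda^{-1}(\bs q_i+\mu\bs x_i)$ has norm at least $\tau/2-\tau/4$. As all $\Lambda_k\ge1$, the third claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{sec:proofhard}

Suppose first that $\eta L\ge4$. Take $f(\theta)=L\theta^2/2$ on $\mathbb{R}$ and $\theta_0=1$. For any stepsizes, $y_t=(-1)^{t-1}m_t$ satisfies $y_0=0$, $y_1=L$ and
\[
y_{t+1}=(L\eta_ta_t-1-\beta)\,y_t-\beta y_{t-1}.
\]
The first coefficient exceeds $2$, so $y_t$ is nondecreasing by induction. Hence $L|\theta_t|=|m_{t+1}-\beta m_t|=y_{t+1}+\beta y_t\ge L$. Thus $\err_t\ge1$ for all $t$, which proves both parts in this case.

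Suppose now that $\eta L<4$. Take $f$ from \eqref{eq:f} and $\bth_0=\bs0$. For small $c_0$, Lemmas~\ref{lem:margin} and~\ref{lem:dev} give
\[
A_i(\bs x_i)-A_j(\bs x_i)
=A_i(\bar{\bs x}_i)-A_j(\bar{\bs x}_i)+\ip{\bs q_i-\bs q_j}{\bs z_i}
\ge\tfrac12\xi\eta\,\Gamma_{\max(i,j)}\hat\ell_{ij}^{\,2}.
\]
On the other hand,
\[
\|\bs q_i-\bs q_j\|^2/L\le C(\tau^2/L)\,\Gamma_{\max(i,j)}\hat\ell_{ij}^{\,2}
=C\xi^2\eta\,\Gamma_{\max(i,j)}\hat\ell_{ij}^{\,2}.
\]
So each $\bs x_i$ satisfies \eqref{eq:cell}, and hence \eqref{eq:oracle}. It follows that \eqref{eq:run} is exactly the run of \eqref{eq:update} on $f$, with $\bth_{t-1}=\bs x_t$.

The sum in \eqref{eq:A} has absolute value at most $C\kappa\eta$, because only indices with $w_s<1$ contribute. By \eqref{eq:oracle} and Lemma~\ref{lem:dev},
\[
f(\bs x_t)-f(\bs x_1)\ge\tfrac12\xi\eta\Gamma_t-C\kappa\eta,\qquad
f(\bs x_t)-f^*\ge\frac{\|\nabla f(\bs x_t)\|^2}{2L}\ge\frac{\xi^2\eta}{32}.
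\]
Together these give $\err_t\ge\xi^2/(\xi^2+C\kappa)\ge c\kappa^{-3}$. The sequence $\Gamma_t$ tends to infinity and depends neither on $T$ nor on the schedule. The first inequality therefore gives $\err_t\ge1$ from some time $t_*$ on. This proves part~1.

For part~2 we use a resisting oracle \cite{NY}. Start the feedback optimizer at $\bs0$. Answer its $t$th query $\bs x_t$ with the value $A_t(\bs x_t)+\frac\mu2\|\bs x_t\|^2$ and the gradient $\bs q_t+\mu\bs x_t$. This is possible because $A_t$ involves only common stepsizes that have already been chosen. After $T$ iterations, the optimizer has produced a schedule and a sequence $(\bs a_t)$. By the argument above, the function \eqref{eq:f} built from this schedule agrees with all the answers. The optimizer is deterministic, so it makes the same run on this function. \hfill$\square$

\section{Algorithmic Design}
\label{sec:alg}

When $\gamma$ and $1/Q$ are at most of order $\delta^2$, Theorem~\ref{thm:hard} rules out common stepsizes much larger than $\delta^2/L$. We now design adaptive stepsizes that make this order usable.

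\subsection{Motivation}

Nesterov's method can be written as a momentum step plus a gradient step \cite{Sutskever,Dozat,QHM}. The gradient step supplies a damping that the heavy-ball method lacks \cite{Shi}. In a coordinate where $|g|$ is small relative to $|m|$, this step can be expressed as a small change of stepsize, since $m+g=(1+g/m)\,m$.

A narrow range cannot express the gradient step when $|m|$ is too small. But the momentum accumulates the gradient, so $|m|/|g|$ can stay small only if the gradient keeps changing. For a smooth convex function, changes of the gradient dissipate energy of their own. Lemma~\ref{lem:scalar} below makes this alternative quantitative.

\subsection{Clipped stepsizes as an extension of SGD with momentum}

Let $\delta\in(0,1]$ and $\sigma=\delta/(2+\delta)\le1/3$. Algorithm~\ref{alg:clip} clips the ratio $g/m$ to $[-\sigma,\sigma]$ in each coordinate. It has the form \eqref{eq:update} with
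\[
\eta_t=\alpha(1-\sigma),\qquad
\bs a_t[k]=\frac{1+\clip(\bs g_t[k]/\bs m_t[k],\,\sigma)}{1-\sigma}\in[1,1+\delta],
\]
where $\bs a_t[k]=1$ if $\bs m_t[k]=0$. It is thus a $(\delta,1)$-optimizer of both types, and it stores nothing beyond the momentum. Raising a stepsize when the gradient agrees with its running average is an old idea \cite{Jacobs}, which also underlies \cite{AdaBelief,Cautious}.

\begin{algorithm}[t]
\caption{Momentum with clipped adaptive stepsizes}
\label{alg:clip}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha>0$, $\beta\in(0,1)$, $\delta\in(0,1]$, $\bth_0\in\mathbb{R}^d$
\STATE \textbf{Init.:} $\bs m_0=\bs0$, $\sigma=\delta/(2+\delta)$
\FOR{$t=1,2,\dots$}
\STATE $\bs g_t\leftarrow$ exact or stochastic gradient of $f$ at $\bth_{t-1}$
\STATE $\bs m_t\leftarrow\beta\bs m_{t-1}+\bs g_t$
\STATE $\bth_t\leftarrow\bth_{t-1}-\alpha\big(\bs m_t+\clip(\bs g_t,\sigma|\bs m_t|)\big)$
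\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

The auxiliary symbols of Section~\ref{sec:lower} are not used here, and some of their letters are reassigned.

\begin{theorem}\label{thm:upper}
Let $f\in\F$. Suppose that, conditionally on the past, $\bs g_t$ has mean $\nabla f(\bth_{t-1})$ and $\E\|\bs g_t-\nabla f(\bth_{t-1})\|^2\le\varsigma^2$. Let
\[
\alpha L\le\sigma^2/128,\qquad 0<\gamma\le\sigma/8,\qquad
\rho=\min\{\gamma,\ \alpha\mu/\gamma\}.
\]
Then Algorithm~\ref{alg:clip} satisfies, for all $t\ge0$,
\begin{equation}
\E[f(\bth_t)]-f^*\le2\Big(1-\frac\rho8\Big)^t\big(f(\bth_0)-f^*\big)+\frac{132\,\alpha\varsigma^2}{\rho}.
\label{eq:upper}
\end{equation}
In particular, with exact gradients, $\alpha=\sigma^2/(128L)$ and $\gamma=\sqrt{\alpha\mu}$,
\[
\err_t\le2\exp\Big(-\frac{\delta\,t}{272\sqrt Q}\Big).
\]
\end{theorem}

The proof uses the standard energy of a momentum method, a standard cross term, and one new term. The new term accounts for the damping that is lost while a coordinate is clipped. For $m,p\in\mathbb{R}$, let
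\[
R=2/\sigma\ge6,\qquad \Phi(m,p)=-p\,\clip(m,R|p|).
\]
We have $|\Phi(m,p)|\le Rp^2$, and $\Phi$ is $|p|$-Lipschitz in $m$.

\begin{lemma}\label{lem:scalar}
If $0<\gamma\le\sigma/8$, then for all $m,p,p'\in\mathbb{R}$,
\[
\frac{p'^2}{2\beta}-p'\clip(p,\sigma|m|)+\Phi(\beta m+p',p')-\Phi(m,p)
\le-\frac{p'^2}{12}+16R^2(p'-p)^2 .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
p\,\clip(p,\sigma|m|)+\Phi(m,p)-\Phi(\beta m+p,p)\ge\tfrac78p^2 .
\label{eq:frozen}
\end{equation}
Assume $p\ne0$ and put $y=m/p$. The left side divided by $p^2$ equals
\[
\min\{1,\sigma|y|\}+\big[\clip(\beta y+1,R)-\clip(y,R)\big].
\]
The bracket is nonnegative. Indeed, $\beta y+1\ge y$ if $y\le1/\gamma$, and otherwise both $y$ and $\beta y+1$ exceed $1/\gamma\ge R$. This settles the case $|y|\ge1/\sigma$. If $|y|<1/\sigma$, neither argument is clipped, and the bracket equals $1-\gamma y\ge7/8$.

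Now put $\Delta=p'-p$. The map $p\mapsto\clip(\beta m+p,R|p|)$ is $R$-Lipschitz and bounded in absolute value by $R|p|$. Hence
\[
|\Phi(\beta m+p',p')-\Phi(\beta m+p,p)|\le2R|p||\Delta|+R\Delta^2 .
\]
We also have $1/(2\beta)\le8/15$ and $|\clip(p,\sigma|m|)|\le|p|$. By \eqref{eq:frozen}, the left side of the lemma is at most
\[
-\tfrac13p^2+3R|p||\Delta|+2R\Delta^2
\le-\tfrac16p^2+\big(\tfrac{27}2R^2+2R\big)\Delta^2 .
\]
The claim follows from $p^2\ge p'^2/2-\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bth^*$ be the minimizer, and put
\[
F(\bs x)=f(\bth^*+\sqrt\alpha\,\bs x)-f^*,\qquad
\bs x_t=(\bth_{t-1}-\bth^*)/\sqrt\alpha .
\]
The function $F$ is $\alpha L$-smooth and $\alpha\mu$-strongly convex. Multiply $\bs g_t$ and $\bs m_t$ by $\sqrt\alpha$, keeping their names. Write $F_t=F(\bs x_t)$, $\bs p_t=\nabla F(\bs x_t)$ and $\bs g_t=\bs p_t+\bs e_t$, so that $\E\|\bs e_t\|^2\le\alpha\varsigma^2$. The update becomes
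\[
\bs x_{t+1}=\bs x_t-\bs m_t-\bs u_t,\qquad \bs u_t=\clip(\bs g_t,\sigma|\bs m_t|).
\]

\emph{Step 1: the energy.} Define
\[
H_t=F_t+\frac{\|\bs m_t\|^2}{2\beta}+\sum_k\Phi(\bs m_t[k],\bs p_t[k]).
\]
Smoothness and convexity give \cite[Thm.~2.1.5]{Nesterov}
\[
F_{t+1}-F_t\le-\ip{\bs p_{t+1}}{\bs m_t+\bs u_t}-\frac{\|\bs p_{t+1}-\bs p_t\|^2}{2\alpha L}.
\]
Expanding $\bs m_{t+1}=\beta\bs m_t+\bs p_{t+1}+\bs e_{t+1}$ and using $(1-\beta^2)/(2\beta)\ge\gamma$, we get
\[
\E\frac{\|\bs m_{t+1}\|^2-\|\bs m_t\|^2}{2\beta}
\le\E\Big[-\gamma\|\bs m_t\|^2+\ip{\bs p_{t+1}}{\bs m_t}+\frac{\|\bs p_{t+1}\|^2}{2\beta}\Big]+\alpha\varsigma^2 .
\]
Add these two inequalities and the increment of the $\Phi$ terms. Replace $\bs u_t$ by $\clip(\bs p_t,\sigma|\bs m_t|)$, and replace $\bs m_{t+1}$ inside $\Phi$ by $\beta\bs m_t+\bs p_{t+1}$. The two replacements cost at most
\[
\|\bs p_{t+1}\|\big(\|\bs e_t\|+\|\bs e_{t+1}\|\big)
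\le\tfrac1{12}\|\bs p_{t+1}\|^2+6\|\bs e_t\|^2+6\|\bs e_{t+1}\|^2 .
\]
Now apply Lemma~\ref{lem:scalar} in each coordinate. Since $16R^2\le1/(2\alpha L)$, we obtain
\begin{equation}
\E[H_{t+1}-H_t]\le-\gamma\,\E\|\bs m_t\|^2+13\alpha\varsigma^2 .
\label{eq:energy}
\end{equation}

\emph{Step 2: the cross term.} Let $K_t=-\ip{\bs x_t}{\bs m_t}$. Convexity gives $\ip{\bs x_{t+1}}{\bs p_{t+1}}\ge F_{t+1}$, and we have $\|\bs u_t\|\le\sigma\|\bs m_t\|$. Therefore
\begin{equation}
\E K_{t+1}\le\E\big[\beta K_t+\tfrac32\|\bs m_t\|^2-F_{t+1}\big].
\label{eq:cross}
\end{equation}
Strong convexity gives $\|\bs x_t\|^2\le2F_t/(\alpha\mu)$. Hence, for any $\lambda>0$,
\begin{equation}
\lambda|K_t|\le\frac{F_t}2+\frac{\lambda^2}{\alpha\mu}\|\bs m_t\|^2 .
\label{eq:young}
\end{equation}

\emph{Step 3: contraction.} Put $V_t=H_t+\frac\rho3(F_t+K_t)$. Combine \eqref{eq:energy}, \eqref{eq:cross}, and \eqref{eq:young} with $\lambda=\gamma$. This gives
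\begin{align*}
\E[V_{t+1}-V_t]
&\le\E\Big[-\frac\rho6F_t-\Big(\gamma-\frac\rho2-\frac{\rho\gamma^2}{3\alpha\mu}\Big)\|\bs m_t\|^2\Big]+13\alpha\varsigma^2\\
&\le-\frac\rho6\,\E\big[F_t+\|\bs m_t\|^2\big]+13\alpha\varsigma^2 .
\end{align*}
Since $\rho^2\le\alpha\mu$, inequality \eqref{eq:young} with $\lambda=\rho$ gives $\frac\rho3|K_t|\le F_t/6+\|\bs m_t\|^2/3$. The sum of the $\Phi$ terms has absolute value at most $R\|\bs p_t\|^2\le2R\alpha LF_t\le F_t/96$. As $\rho\le1/24$, it follows that
\[
\tfrac45F_t\le V_t\le\tfrac43\big(F_t+\|\bs m_t\|^2\big).
\]
Consequently, $\E V_{t+1}\le(1-\rho/8)\E V_t+13\alpha\varsigma^2$. Moreover, $\bs m_1=\bs g_1$ gives $\E V_1\le\frac43\big((1+2\alpha L)F_1+\alpha\varsigma^2\big)$. Unrolling the recursion proves \eqref{eq:upper}.

For the last claim, $\rho=\gamma=\sigma/\sqrt{128Q}$ is admissible, $\sigma\ge\delta/3$, and $24\sqrt{128}<272$.
\end{proof}

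\begin{remark}
With $\gamma=\sqrt{\alpha\mu}$, the noise term in \eqref{eq:upper} is $132\varsigma^2\sqrt{\alpha/\mu}$. It vanishes as $\alpha\to0$ for fixed $\delta$, even though the adaptive stepsizes depend on the current noisy gradient.
\end{remark}

\section{The optimal complexity for a given range}

\subsection{On the class of all $(\delta,\kappa)$-optimizers}

It remains to show that a small common stepsize is slow. The next lemma is proved in Appendix~\ref{app:slow}.

\begin{lemma}\label{lem:slow}
Let $\nu=\sqrt{2\kappa\eta\mu}\le1/16$ and $\rho_0=\min\{\nu,\nu^2/\gamma\}$. Run \eqref{eq:update} on $f(\theta)=\mu\theta^2/2$ from $\theta_0=1$, with arbitrary, possibly random, $\eta_t\in[\eta,\kappa\eta]$ and $a_t\in[1,2]$. Then for every $T$,
\[
\max_{T\le t\le T+1/\nu}\E[\err_t]\ge(61\kappa)^{-2}e^{-20\rho_0T}.
\]
Moreover, every run has $\err_t\ge1/4$ for $t\le1/(8\rho_0)$.
\end{lemma}

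We can now prove the main result. For $\delta=0$, read $\sqrt Q/\delta=\infty$.

\begin{theorem}\label{thm:main}
Let $\delta\in[0,1]$, $\kappa\ge1$, $Q\ge2^{11}\kappa$ and $0<\varepsilon\le(61\kappa)^{-4}$. For either type in Definition~\ref{def:class}, the least complexity $T^*$ of a $(\delta,\kappa)$-optimizer satisfies
\[
\frac{c}{\kappa^{10}}\min\Big\{Q,\frac{\sqrt Q}\delta\Big\}\log\frac1\varepsilon
\ \le\ T^*\ \le\
C\min\Big\{Q,\frac{\sqrt Q}\delta\Big\}\log\frac1\varepsilon .
\]
\end{theorem}

\begin{proof}
Gradient descent with stepsize $1/L$ belongs to both types and has $\err_t\le(1-1/Q)^t$. Together with Theorem~\ref{thm:upper}, this gives the upper bound.

For the lower bound, consider an optimizer of finite complexity $T$. Condition \eqref{eq:threshold} must fail. Otherwise Theorem~\ref{thm:hard} would give an objective with $\err_t\ge1$ at some time $t\ge T$. Thus
\[
\eta L<4\qquad\text{and}\qquad \eta L\le C\kappa^9(\gamma+\delta^2+1/Q).
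\]
The first inequality gives $\nu^2=2\kappa\eta L/Q\le1/256$. So Lemma~\ref{lem:slow} applies and yields $\varepsilon\ge\sqrt\varepsilon\,e^{-20\rho_0T}$. Equivalently,
\[
T\ge\frac{\log(1/\varepsilon)}{40\rho_0}.
\]
The second inequality gives $\nu^2\le C\kappa^{10}(\gamma+\delta^2+1/Q)/Q$. If $\gamma\ge\delta^2+1/Q$, then $\rho_0\le\nu^2/\gamma\le C\kappa^{10}/Q$. Otherwise, $\rho_0\le\nu\le C\kappa^5(\delta/\sqrt Q+1/Q)$. In both cases, $\rho_0\le C\kappa^{10}\max\{1/Q,\delta/\sqrt Q\}$.
\end{proof}

\begin{remark}
The requirement that the error \emph{stay} below $\varepsilon$ is needed only for the logarithm. Use instead the first bound in \eqref{eq:fail} and the last claim of Lemma~\ref{lem:slow}. The same proof then gives an objective on which no iterate has $\err_t<c\kappa^{-3}$ before time $c\kappa^{-10}\min\{Q,\sqrt Q/\delta\}$.
\end{remark}

\begin{remark}
We have not optimized the power of $\kappa$, but some dependence on $\kappa$ is necessary. The silver stepsize schedule \cite{Silver} has $\beta=\delta=0$ and needs about $Q^{0.79}\log(1/\varepsilon)$ iterations. Its ratio $\kappa$ grows with $Q$.
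\end{remark}

\subsection{On layerwise stepsizes}

The experiments in \cite{Aida} report both the spread of the stepsizes within each layer and the spread of their layerwise averages. Theorem~\ref{thm:main} separates the roles of the two. Suppose that a deterministic feedback rule gives each layer its own common stepsize in $[\eta,\kappa\eta]$, and that the stepsizes within a layer differ by a factor of at most $1+\delta$. Place the hard objective in one sufficiently large layer. Give every other parameter the loss $\mu\theta^2/2$ and start it at zero. The lower bound then applies unchanged. For fixed $\kappa$ and unrestricted layer sizes, only the range \emph{within} layers affects the order of the complexity.

\subsection{On Adam, AdaBelief and Aida}

In these three methods, a stabilizer $\epsilon_0>0$ bounds the adaptive stepsizes from above. When gradients are small, all stepsizes approach this bound and the range collapses. This limits their worst-case performance.

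\begin{corollary}
Let $Q,\kappa,\varepsilon$ be as in Theorem~\ref{thm:main}. Consider Adam, AdaBelief or Aida with exact gradients, fixed $\beta_1,\beta_2\in[0,1)$ and $\epsilon_0>0$. Suppose that the common stepsize is prescribed and varies by a factor of at most $\kappa$, where the bias correction $1/(1-\beta_1^t)$, if used, counts as part of it. Then the complexity on $\F$ is at least $c\kappa^{-10}Q\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Put $\delta=Q^{-1/2}$. Suppose that all gradients so far have norm at most $G$. Then each entry of the bias-corrected second momentum lies in $[v_0,v_0+4G^2]$. Here $v_0=0$ for Adam, and $v_0=\epsilon_0/(1-\beta_2)$ for AdaBelief and Aida. For Aida we use that its projections do not increase norms. Hence there are $G,h>0$ such that all adaptive stepsizes lie in $[h,(1+\delta)h]$ as long as the gradients are bounded by $G$. Absorb $h(1-\beta_1)$ into the schedule.

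Let $T$ be below the lower bound of Theorem~\ref{thm:main}. Its proof gives $f$, $\bth_0$ and a finite horizon within which every sequence $\bs a_t\in[1,1+\delta]^d$ has $\err_t>\varepsilon$ for some $t\ge T$. By compactness, the gradients up to this horizon are bounded uniformly over these sequences. Replace $f$ by $\lambda^2f(\cdot/\lambda)\in\F$ and $\bth_0$ by $\lambda\bth_0$. This multiplies the gradients by $\lambda$ and leaves $\err_t$ unchanged. For small $\lambda$, all the gradients are bounded by $G$. By induction on $t$, the run of the given method is then one of these runs.
\end{proof}

Algorithm~\ref{alg:clip} avoids this collapse because its stepsizes depend only on the scale-free ratios $\bs g_t[k]/\bs m_t[k]$.

\section{Conclusions}

We have determined the value of the adaptive stepsize range on smooth strongly convex functions, for a fixed momentum parameter and a common stepsize of bounded ratio. A range of $1+\delta$ permits a worst-case speed-up of order $1+\delta\sqrt Q$ over the heavy-ball method, and no more. The range can therefore be suppressed to any fixed positive width without losing the accelerated dependence on $Q$. The gain reduces to a constant once the width falls to order $Q^{-1/2}$. It comes from damping the momentum, which allows a larger common stepsize.

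Three cases are not settled here. The hard objective has a dimension that grows with the horizon, so the complexity in a fixed dimension may differ. The lower bound allows randomness in the adaptive stepsizes but not in the common stepsize. It also deteriorates with $\kappa$, which can be as large as $1/(1-\beta)$ when the first momentum is bias-corrected.

\appendices

\section{Proof of Lemma~\ref{lem:curve}}
\label{app:curve}

The function $\psi$ has a Lipschitz derivative. The argument of $\psi$ in coordinate $k$ lies in $(0,\pi)$ exactly when $w<\chi_k<w+2\pi/\sqrt3$. Since $2\pi/\sqrt3<4$, this gives the claim on supports.

For each $w\ge0$, the entries of $\bs n(w)$ that can be nonzero are $\psi(z+j\pi/3)$, $j=0,1,2$, for some $z\in[0,\pi/3]$. We have
\[
\sum_{j=0}^2\sin^4\Big(z+\frac{j\pi}3\Big)=\frac98,\qquad
\sum_{j=0}^2\sin^2\Big(2z+\frac{2j\pi}3\Big)=\sum_{j=0}^2\cos^2\Big(2z+\frac{2j\pi}3\Big)=\frac32 .
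\]
These identities give $\|\bs n\|=\|\bs n'\|=1$, and $\|\bs n''\|=\sqrt3$ almost everywhere. Hence $\ip{\bs n}{\bs n'}=0$ and $\ip{\bs n}{\bs n''}=-1$. It follows that $\ip{\bs G}{\bs n}=\omega$ and $\|\bs G\|^2=1-\omega^2+\omega^4\in[3/4,1]$. Almost everywhere,
\[
\bs G'=-\mathbf 1_{\{w<1\}}\bs n+3\omega\,\bs n'+(1-\omega^2)\,\bs n'' .
\]
Thus $\|\bs G'\|\le6$ and $\ip{\bs G'}{\bs n}\le-1$. This proves parts 1 and~2.

For part 3, we have $\ip{\bs G'(z)}{\bs n(w)}\le-1+6|z-w|$. Integrating between $v$ and $w$ gives the lower bound $|w-v|-3|w-v|^2$. It remains to prove nonnegativity. We first show that
\begin{equation}
(w-v)\,\ip{\bs n'(v)}{\bs n(w)}\ge0 .
\label{eq:mono}
\end{equation}
Let $z_k$ be the arguments of $\psi$ in $\bs n(v)$ that lie in $(0,\pi)$. Put $a=\sqrt3(w-v)/2$ and $\varphi(z)=\psi(z+a)/\psi(z)$. We have $\sin(z+a)/\sin z=\cos a+\sin a\cot z$. So on $(0,\pi)$, the function $\varphi$ is nonincreasing if $a>0$ and nondecreasing if $a<0$. Since $\ip{\bs n'(v)}{\bs n(v)}=0$,
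\[
\frac2{\sqrt3}\ip{\bs n'(v)}{\bs n(w)}
=\sum_k\psi'(z_k)\psi(z_k)\big(\varphi(z_k)-\varphi(\pi/2)\big).
\]
The derivative $\psi'$ changes sign from positive to negative at $\pi/2$. Each summand is therefore zero or has the sign of $a$, which proves \eqref{eq:mono}.

If $v>w$, then \eqref{eq:mono} gives $\ip{\bs G(v)}{\bs n(w)}\le\omega(v)\le\omega(w)$, as required. If $v<w$, it gives
\[
\ip{\bs G(v)}{\bs n(w)}\ge\omega(v)\ip{\bs n(v)}{\bs n(w)}\ge0 .
\]
This suffices when $w\ge1$. When $v<w<1$, we use $\ip{\bs n(v)}{\bs n(w)}\ge1-(w-v)^2/2$ to obtain $\ip{\bs G(v)}{\bs n(w)}\ge\omega(v)-(w-v)=\omega(w)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:slow}}
\label{app:slow}

Put $y_t=2\kappa\eta\,m_t$ and $k_t=\eta_ta_t/(2\kappa\eta)\in[1/(2\kappa),1]$. Then $\err_t=\theta_t^2$ and
\[
y_t=\beta y_{t-1}+\nu^2\theta_{t-1},\qquad \theta_t=\theta_{t-1}-k_ty_t .
\]

\emph{Case $\gamma\ge2\nu$.} Here $\rho_0=\nu^2/\gamma$. Let $b=2\rho_0\le\gamma/2$. We claim that $0\le y_t\le b\theta_{t-1}$. This holds for $t=1$. If it holds for $t$, then $\theta_t\ge(1-b)\theta_{t-1}$, and
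\[
0\le y_{t+1}\le b\Big(\frac{1-\gamma}{1-b}+\frac\gamma2\Big)\theta_t\le b\theta_t .
\]
Hence $\err_t\ge(1-b)^{2t}\ge e^{-8\rho_0t}$, which proves both assertions.

\emph{Case $\gamma<2\nu$.} Here $\nu\le2\rho_0$. Let $Z_t=|\theta_t|+|y_t|/\nu$. Solving the recursion backwards gives
\[
Z_{t-1}\le\beta^{-1}(1+\nu)^2Z_t\le e^{5\nu}Z_t .
\]
As $Z_0=1$, we have $Z_T\ge e^{-5\nu T}$.

Let $n=\lfloor1/(4\nu)\rfloor\ge1/(5\nu)$, so that $\beta^j\ge1/2$ for $j\le n$. We have
\[
\theta_T-\theta_{T+n}=\sum_{j=1}^nk_{T+j}y_{T+j},\qquad
|y_{T+j}-\beta^jy_T|\le\nu^2\sum_{s=0}^{n-1}|\theta_{T+s}| .
\]
Therefore
\[
\frac n{4\kappa}|y_T|\le|\theta_T|+|\theta_{T+n}|+n\nu^2\sum_{s=0}^{n-1}|\theta_{T+s}| .
\]
Let $X=\max_{T\le t\le T+n}\E|\theta_t|$. Taking expectations gives $\E|y_T|/\nu\le60\kappa X$, and so $e^{-5\nu T}\le61\kappa X$. The first assertion follows from Jensen's inequality.

Finally, $|\theta_t-1|\le\nu^2\sum_{s=0}^{t-1}(t-s)|\theta_s|$. By \eqref{eq:cosh} and induction, $|\theta_t-1|\le\cosh(\nu(t+1))-1$. For $t\le1/(8\rho_0)$ we have $\nu(t+1)\le5/16$, and hence $\theta_t\ge1/2$. \hfill$\square$

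\end{document}
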